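\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb R}
\newcommand\HH{\mathbb H}
\newcommand\OO{\mathcal O}
\newcommand\vol{\operatorname{vol}}
\newcommand\SV{\operatorname{SV}}
\newcommand\sign{\operatorname{sign}}

\begin{document}

\title[Spherical volume and PL functions]{Spherical volume and the number of simplices in a PL function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the size of the smallest degree 1 triangulation of a $d$-dimensional polyhedral
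complex is determined, to within a factor $(2\pi)^{d/2}$, by a spherical volume. This gives a
two-sided counterpart of Calegari's hyperbolic lower bound for representing a PL function by
simplex functions. For products of simplices our triangulations are embedded, and meet the
hyperbolic bound up to an exponential factor. The smallest triangulation of the
$d$-cube turns out to have between $(\pi/\sqrt e-o(1))^d\sqrt{d!}$ and $\pi^d\sqrt{d!}$ simplices.
We also disprove, in every dimension $d\ge 2$, Calegari's conjecture that all sums of simplex
functions come from degree 1 triangulations.
\end{abstract}

\maketitle

\section{Introduction}

This note is about the extent to which the complexity of a piecewise-linear object is a volume.
Calegari \cite{Calegari} writes a compactly supported PL function $f:\R^d\to\R$ as a signed sum of
{\em simplex functions}, one for each simplex in a degree 1 triangulation of the region under
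its graph, and so obtains a ReLU network for $f$. Following Sleator--Tarjan--Thurston \cite{STT}, he
bounds the number of simplices from below by a hyperbolic volume. This leaves two questions.
Does volume also control the number of simplices {\em from above}? And does the lower bound hold
for {\em arbitrary} sums of simplex functions, as it would under the conjecture that ends his paper?

The first question is mainly about large $d$. For the standard finite element hat function,
the usual mesh has $(d+1)!$ simplices, whereas hyperbolic volume only asks for about $\sqrt{d!}$.
The same gap occurs in the problem of triangulating the $d$-cube with as few simplices as
possible, which goes back to Mara \cite{Mara}. There Smith \cite{Smith} gave a lower bound by
hyperbolic volume, and Glazyrin \cite{Glazyrin} raised it to $(d+1)^{(d-1)/2}$ when no new vertices
are allowed. The best upper bound known to us is $O(0.816^d\,d!)$, due to Orden--Santos
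\cite{Orden_Santos}, who built on Haiman \cite{Haiman}.

We show that volume gives the right answer. Theorem~\ref{volume_theorem} computes the size of the
smallest degree 1 triangulation of {\em any} polyhedral complex, up to a factor $(2\pi)^{d/2}$, as the
least volume of a model of the complex in a round sphere. For a product of simplices the
method gives an embedded triangulation, whose size is roughly the square root of that of the usual
one (Theorem~\ref{product_theorem}). For the $d$-cube the least number $T(d)$ of simplices satisfies
$$\left(\pi/\sqrt e-o(1)\right)^d\sqrt{d!}\ \le\ T(d)\ \le\ \pi^d\sqrt{d!}$$
(Theorem~\ref{cube_theorem}); the lower bound exceeds Glazyrin's by a factor $(\pi/e-o(1))^d$. For
products of simplices and for the hat function, the hyperbolic bound is sharp up to a factor
$e^{O(d)}$ (Theorem~\ref{sharp_theorem}). The answer to the second question is no. The hat function is
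a signed sum of fewer than $2^{d+1}$ simplex functions, and in a fixed dimension only the $d$th root
of the volume survives as a lower bound (Theorem~\ref{counterexample_theorem}).

Several ingredients are borrowed. Our spherical volume is a polyhedral version of the invariant of
Besson--Courtois--Gallot \cite{BCG}, who used it, following Gromov \cite{Gromov}, to bound simplicial
volume with real coefficients. To get integral chains we push into a skeleton at random, in the manner
of Federer--Fleming \cite{FF}. The random partition that we use is the Gumbel-max, or exponential
clock, partition of a simplex (see e.g.\/ \cite{BNS}), and our count is a tropical analogue of the
Edelman--Kostlan formula for real zeros \cite{EK}. What makes these fit together is that the
constant in the count does not depend on the dimension of the ambient sphere, and is optimal up to an
exponential factor in $d$.

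\section{A volume theorem}

By a {\em polyhedral complex} $K$ we mean a finite regular cell complex whose cells are convex
polytopes, attached by affine isomorphisms of faces. Let $K$ have dimension $d\ge1$, orient its
cells, and let $[K]$ be the sum of the $d$-cells in the cellular chain complex $C_*(K)$. For a finite
set $A$, let $C_*(A)$ be the oriented chain complex of the full simplex on $A$. All chains are
integral, and $\|c\|$ is the sum of the absolute values of the coefficients of $c$.

In a degree 1 triangulation the simplices may fold over one another, or be flat, as long as they fit
together algebraically and respect the faces of $K$.

\begin{definition}[Degree 1 triangulation]
A {\em degree 1 triangulation} of $K$ consists of a finite set $A$ of points of $K$, containing the
vertices, and a chain map $z:C_*(K)\to C_*(A)$ such that $z(v)=v$ for each vertex $v$, and
$z(F)\in C_*(A\cap F)$ for each cell $F$. Its {\em size} is $\|z[K]\|$. The least possible size is
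denoted $t(K)$.
\end{definition}

An ordinary ({\em embedded}) triangulation subdividing $K$ is an example. By induction on
dimension, the affine realization of $z(F)$ represents the fundamental class of $(F,\partial F)$.
In particular its full dimensional simplices cover $F$.

Now we let the simplices bend. Give each point of $A$ its own coordinate axis in $\R^A$, and let
$\OO(A)$ be the set of unit vectors with nonnegative coordinates. If $A$ has $k+1$ elements, this is
the all-right spherical $k$-simplex, of volume $\omega_k:=\vol(S^k)/2^{k+1}$. The volume of a smooth
map $u$ from a domain in $\R^k$ to $\OO(A)$ is $\int\sqrt{\det(Du^TDu)}$, and the volume of a singular
chain $\sum m_iu_i$ is $\sum|m_i|\vol(u_i)$.

\begin{definition}[Spherical volume]
A {\em spherical model} of $K$ consists of a set $A$ as above, and a chain map $\psi$ from $C_*(K)$ to
the smooth singular chains of $\OO(A)$, such that $\psi(v)$ is the basis vector $e_v$ for each vertex
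$v$, and $\psi(F)$ lies in $\OO(A\cap F)$ for each cell $F$. The {\em spherical volume} $\SV(K)$ is
the infimum of $\vol(\psi[K])$ over all spherical models.
\end{definition}

To get from a spherical model back to a triangulation, we cut $\OO(A)$ at random into regions, one
around each vertex, and record where they meet. Let $G_a$, for $a\in A$, be independent random
variables with $\Pr(G_a\le g)=\exp(-e^{-g})$. The {\em score} of $a$ at $u\in\OO(A)$ is
$\log(u_a^2)+G_a$, and $a$ is a {\em winner} at $u$ if its score is maximal. A winner has $u_a>0$. Put
$$c_k:=2^k\sqrt{k!/(k+1)}.$$

\begin{lemma}[Counting ties]\label{tie_lemma}
Let $U\subset\R^k$ be open, and let $u:U\to\OO(A)$ be smooth. The expected number of points $x\in U$
such that $u(x)$ has at least $k+1$ winners is at most $c_k\vol(u)$.
\end{lemma}
\begin{proof}
Write $p_a=u_a^2$ and $\ell_a=\log p_a$, so that $\sum_a p_a=1$. For $\sigma\subset A$ let
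$p_\sigma=\prod_{a\in\sigma}p_a$, let $U_\sigma$ be the open set where $p_\sigma>0$, and define
$$\Phi_\sigma:U_\sigma\times\R\to\R^\sigma,\qquad \Phi_\sigma(x,y)=(y-\ell_a(x))_{a\in\sigma}.$$
Suppose $|\sigma|=k+1$. The absolute value of the Jacobian of $\Phi_\sigma$ is
$J_\sigma(x)=|\det(1,\nabla\ell_a)_{a\in\sigma}|$. All the elements of $\sigma$ win at $x$ with score
$y$ if and only if $\Phi_\sigma(x,y)=(G_a)_{a\in\sigma}$ and $G_b\le y-\ell_b(x)$ for all
$b\notin\sigma$. The density of $G_a$ is $e^{-g}\exp(-e^{-g})$. So by the area formula, the expected
number of such $x$ is
$$\int_{U_\sigma}\int_\R J_\sigma\prod_{a\in\sigma}(p_ae^{-y})\prod_{b\in A}\exp(-p_be^{-y})\,dy\,dx
=k!\int_{U_\sigma}J_\sigma\,p_\sigma\,dx,$$
because $\int_\R e^{-(k+1)y}\exp(-e^{-y})\,dy=k!$.

Now fix $x$, and sum over the sets $\sigma$ of size $k+1$ with $p_\sigma(x)>0$. Expanding
$(\sum p_a)^{k+1}=1$ shows that $\sum p_\sigma\le1/(k+1)!$. Next, $J_\sigma^2p_\sigma$ is the square of
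a maximal minor of the matrix with rows $(u_a,2\nabla u_a)$. The first column of this matrix is a unit
vector orthogonal to the other columns, so the Cauchy--Binet formula gives
$\sum J_\sigma^2p_\sigma\le4^k\det(Du^TDu)$. By Cauchy--Schwarz,
$$k!\sum_\sigma J_\sigma p_\sigma\ \le\ \frac{k!}{\sqrt{(k+1)!}}\,2^k\sqrt{\det(Du^TDu)}
\ =\ c_k\sqrt{\det(Du^TDu)}.$$
Integrating over $U$ finishes the proof.
\end{proof}

\begin{lemma}[Random nerve]\label{nerve_lemma}
To each smooth singular $k$-simplex $u:\Delta^k\to\OO(A)$ one can assign a chain $N(u)\in C_k(A)$,
depending on $(G_a)$ and defined almost surely, so that
\begin{enumerate}
\item if $u$ lies in $\OO(B)$ for some $B\subset A$ then $N(u)\in C_k(B)$, and $N(e_a)=a$;
\item the expectation of $\|N(u)\|$ is at most $c_k\vol(u)$; and
\item $\partial N(u)=N(\partial u)$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
Keep the notation of the last proof. By Sard's theorem, almost surely $(G_a)_{a\in\sigma}$ is a regular
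value of the map $\Phi_\sigma$ associated to each open face of $\Delta^k$, for every nonempty
$\sigma\subset A$. Then at a point of an open $j$-dimensional face there are at most $j+1$ winners,
and the gradients of their functions $\ell_a$ along that face are affinely independent.

The points with $k+1$ winners therefore form a compact discrete subset of the interior of $\Delta^k$.
To such a point, with winners $a_0,\dots,a_k$, assign the chain
$$\sign\det(\nabla\ell_{a_1}-\nabla\ell_{a_0},\dots,\nabla\ell_{a_k}-\nabla\ell_{a_0})\cdot[a_0,\dots,a_k],$$
which does not depend on the order of the winners. Let $N(u)$ be the sum of these chains; when $k=0$
it is the unique winner. Then (1) is clear, and (2) follows from Lemma~\ref{tie_lemma}.

For (3), fix an oriented simplex $\rho=[a_1,\dots,a_k]$, and let $\Gamma\subset\Delta^k$ be the set
where $a_1,\dots,a_k$ all win. By the independence of the gradients, $\Gamma$ is a compact
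1-manifold. Its endpoints are the points where it meets an open facet of $\Delta^k$, which it does
transversely, and the interior points where there is one more winner $a_0$. Orient $\Gamma$ by a
tangent vector $\xi$ with
$$\det(\xi,\nabla\ell_{a_2}-\nabla\ell_{a_1},\dots,\nabla\ell_{a_k}-\nabla\ell_{a_1})>0.$$
If $\xi$ is replaced in this determinant by any vector $\eta$, the result has the sign of
$\eta\cdot\xi$. Taking $\eta=\nabla\ell_{a_1}-\nabla\ell_{a_0}$, we see that an interior endpoint
contributes $+1$ to the coefficient of $\rho$ in $\partial N(u)$ if it is initial, and $-1$ if it is
terminal. Taking $\eta$ to be the outward normal, we see that an endpoint on $\partial\Delta^k$
contributes $+1$ to the coefficient of $\rho$ in $N(\partial u)$ if it is terminal, and $-1$ if it is
initial. Since $\Gamma$ has as many initial as terminal endpoints, the two coefficients agree.
\end{proof}

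We need two estimates on the constants. Put $b_k=2^k\omega_k\sqrt{k!}$. Then $b_0=1$ and $b_1=\pi$, and
the relation $\vol(S^{k+2})=2\pi\vol(S^k)/(k+1)$ gives $b_{k+2}=2\pi\sqrt{(k+2)/(k+1)}\,b_k$. Since
$2\sqrt2<\pi<4$, induction gives
\begin{equation}\label{constants}
b_k\le\pi^k\qquad\text{and}\qquad c_k\omega_k=b_k/\sqrt{k+1}\le(2\pi)^{k/2}.
\end{equation}

\begin{theorem}\label{volume_theorem}
Every polyhedral complex $K$ of dimension $d$ satisfies
$$\frac{\SV(K)}{\omega_d}\ \le\ t(K)\ \le\ c_d\SV(K)\ \le\ (2\pi)^{d/2}\,\frac{\SV(K)}{\omega_d}.$$
\end{theorem}
\begin{proof}
Given a degree 1 triangulation $z$, order $A$, and replace each simplex $[a_0,\dots,a_k]$ with
$a_0<\dots<a_k$ by the radial projection of the affine simplex on $e_{a_0},\dots,e_{a_k}$. The result
is a spherical model of volume $\omega_d\|z[K]\|$. This proves the first inequality.

A spherical model $\psi$ involves only finitely many singular simplices. So by Lemma~\ref{nerve_lemma},
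$N\circ\psi$ is almost surely a degree 1 triangulation, and its expected size is at most
$c_d\vol(\psi[K])$. This proves the second inequality, and the third is \eqref{constants}.
\end{proof}

The theorem is useful because good spherical models are easy to write down. Recall that a $k$-polytope
is {\em simple} if each vertex lies on exactly $k$ facets, as happens when the facets are in general
position. A {\em corner} of $K$ is a $d$-cell together with one of its vertices. If the cells are
simple and there are $n$ corners, the barycentric subdivision has $n\cdot d!$ top dimensional simplices.

\begin{corollary}\label{simple_corollary}
If the cells of $K$ are simple and $K$ has $n$ corners, then $t(K)\le n\,\pi^d\sqrt{d!/(d+1)}$.
\end{corollary}
\begin{proof}
Let $A$ be the set of barycenters of cells. If $E$ is a face of $F$ of codimension $j$, the cells
between $E$ and $F$ form a Boolean lattice. The subcomplex of the barycentric subdivision that they
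span is therefore a copy of $[0,1]^j$, cut into $j!$ simplices by the hyperplanes $x_i=x_l$. These
cubes cover $K$ and meet along faces, and $n$ of them have dimension $d$. On each cube put
$$u_a(x)=\prod_{i:\,a_i=0}\cos(\pi x_i/2)\prod_{i:\,a_i=1}\sin(\pi x_i/2)$$
if $a\in\{0,1\}^j$ is a vertex of the cube, and $u_a=0$ for all other $a\in A$. These formulas agree
on common faces. They define a map $u:K\to\OO(A)$ that is smooth on each simplex of the barycentric
subdivision and takes each cell $F$ into $\OO(A\cap F)$. So barycentric subdivision followed by $u$
is a spherical model. On each cube the partial derivatives of $u$ are orthogonal and have length
$\pi/2$. Hence $\SV(K)\le n(\pi/2)^d$.
\end{proof}

\section{Embedded triangulations}

If the differences between scores are affine functions, with slopes given by the positions of the
vertices, then the random nerve is the projection of a convex hull, and does not fold.

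Suppose $F$ is affinely equivalent to a product of simplices of dimensions $d_1,\dots,d_m$, with
$\sum d_i=d$. Put
$$M(F)=\frac{d!}{d_1!\cdots d_m!}.$$
This is the number of simplices in the usual (staircase, or Eilenberg--Zilber) triangulation of $F$.

\begin{theorem}\label{product_theorem}
Let $K$ be a $d$-dimensional polyhedral complex, linearly embedded in a Euclidean space, whose cells
are affinely equivalent to products of simplices. Then $K$ has an embedded triangulation with no new
vertices in which the number of $d$-simplices is at most
$$\frac{\pi^d}{\sqrt{d+1}}\sum_{\dim F=d}\sqrt{M(F)}.$$
\end{theorem}
\begin{proof}
Lift each vertex $a$ to height $G_a$, and subdivide each cell by projecting the upper faces of the
convex hull of its lifted vertices. These subdivisions agree on common faces, and almost surely they
are triangulations (see e.g.\/ \cite{DRS}, Chapter 2). We bound the expected number of $d$-simplices
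in one $d$-cell $F$, which we may take to be a product of standard simplices in $\R^d$.

Let $A$ be the vertex set of $F$. A set of $d+1$ vertices spans a simplex of the triangulation
exactly when it is the set of maximizers of $x\cdot a+G_a$ for some $x\in\R^d$. These maximizers are
the winners at the point $u(x)\in\OO(A)$ given by
$$u_a(x)^2=e^{x\cdot a}\Big/\sum_{b\in A}e^{x\cdot b}.$$
By Lemma~\ref{tie_lemma}, the expected number of $d$-simplices in $F$ is at most $c_d\vol(u)$.

For a single $k$-simplex, $u$ is a diffeomorphism onto the interior of $\OO(A)$, and has volume
$\omega_k$. For a product, $u=u^1\otimes\dots\otimes u^m$, where $u^i$ is the map belonging to the
$i$th factor. Each $u^i$ is a unit vector orthogonal to its own derivatives, so $u$ induces the product
metric, and $\vol(u)=\prod\omega_{d_i}$. Finally, by \eqref{constants},
$$c_d\prod_i\omega_{d_i}=\sqrt{\frac{M(F)}{d+1}}\,\prod_i b_{d_i}\le\pi^d\sqrt{\frac{M(F)}{d+1}}.$$
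Summing over $F$ proves the theorem.
\end{proof}

For the cube, the constant $\pi$ also appears in a lower bound. The idea is that a piece of a simplex
can have large volume only if it comes close to the middle of the cube, so points near the boundary
should be given more weight. Put $H_d=(d+1)^{(d+1)/2}/d!$.

\begin{lemma}[Local Hadamard inequality]\label{local_lemma}
Let $\Delta\subset[-1,1]^d$ be a $d$-simplex, and let $C\subset\Delta$ be a compact convex set of
positive volume. Then there is a point $y\in C$ with
$$\vol(C)\le H_d\prod_{i=1}^d\sqrt{1-y_i^2}.$$
\end{lemma}
\begin{proof}
Let $a_0,\dots,a_d$ be the vertices of $\Delta$, and $\lambda_0,\dots,\lambda_d$ its barycentric
coordinates. Choose $y\in C$ to maximize $\prod\lambda_j$, and put $p_j=\lambda_j(y)>0$. Differentiating
$\sum\log\lambda_j$ along the segment from $y$ to a point $x\in C$ gives $\sum\lambda_j(x)/p_j\le d+1$.
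So the cone from the origin of $\R^{d+1}$ to $\lambda(C)$ lies in the simplex
$\{w\ge0:\sum w_j/p_j\le d+1\}$. The cone to $\lambda(\Delta)$ is $\{w\ge0:\sum w_j\le1\}$.
Comparing volumes,
$$\frac{\vol(C)}{\vol(\Delta)}\le\prod_j\big((d+1)p_j\big)\le(d+1)^{(d+1)/2}\prod_j\sqrt{p_j},$$
where the second step holds because the middle term is at most $1$, by the inequality of the means.

Consider the random vector that equals $a_j$ with probability $p_j$. Its mean is $y$, and its covariance
matrix has determinant
$$\det\sum_jp_j(1,a_j)(1,a_j)^T=(d!\vol(\Delta))^2\prod_jp_j.$$
The $i$th diagonal entry of the covariance matrix is at most $1-y_i^2$, so by Hadamard's inequality
this determinant is at most $\prod(1-y_i^2)$. Combining the two estimates proves the lemma.
\end{proof}

\begin{theorem}\label{cube_theorem}
The $d$-cube has an embedded triangulation, with no new vertices, into at most $\pi^d\sqrt{d!/(d+1)}$
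simplices. Every family of simplices whose union is the $d$-cube has at least
$$(\pi/\sqrt e)^d\,\sqrt{d!}\;e^{-O(d^{7/8})}$$
members. In particular this lower bound holds for embedded and for degree 1 triangulations.
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{product_theorem} with $M=d!$. For the second, put $\delta=d^{-1/4}$ and
$k=\lceil d^{3/4}\rceil$, and let $\mu$ be the measure on $[-1,1]^d$ with density
$W(x)=\prod(1+\delta-x_i^2)^{-1/2}$. Its total mass is
$$(\pi-2\arctan\sqrt\delta)^d=\pi^de^{-O(d^{7/8})}.$$

Let $\Delta$ be a $d$-simplex in the cube. We cover it by balls using Maurey's argument \cite{Pisier}.
Given $x\in\Delta$, choose $k$ vertices independently with probabilities $\lambda_j(x)$. The expected
squared distance from their average to $x$ is at most $d/k$. There are at most $(d+1)^k$ possible
averages, so $\Delta$ is covered by this many closed balls $B$ of radius $\sqrt{d/k}$.

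On the cube $|\nabla\log W|\le\sqrt d/\delta$, so $\log W$ varies by at most $2d/(\delta\sqrt k)\le2d^{7/8}$
on $\Delta\cap B$. If $\Delta\cap B$ has positive volume, apply Lemma~\ref{local_lemma} to it. Since
$W(y)\prod\sqrt{1-y_i^2}\le1$, we get $\mu(\Delta\cap B)\le H_d\exp(2d^{7/8})$. Therefore
$$\mu(\Delta)\le(d+1)^kH_d\exp(2d^{7/8})=H_d\,e^{O(d^{7/8})}.$$
By Stirling's formula $H_d=e^{d/2+O(\log d)}/\sqrt{d!}$. Dividing the total mass by the bound for
$\mu(\Delta)$ proves the theorem.
\end{proof}

\begin{remark}
A factor $e^{d/2+o(d)}$ remains between the two bounds, and we do not know how to remove it. It is the
ratio between Hadamard's bound $d^{d/2}$ for the determinant of a $\pm1$ matrix and the root mean
square $\sqrt{d!}$ of the determinant of a random one.
\end{remark}

\section{Hyperbolic geometry}

We recall the setting of \cite{Calegari}. A $(d+1)$-simplex $\Delta\subset\R^d\times\R$ is
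{\em nondegenerate} if it is full dimensional and has no vertical facet. Its {\em simplex function}
$\tau(\Delta)$ sends $x\in\R^d$ to the length of $\Delta\cap(\{x\}\times\R)$. Let $f:\R^d\to\R$ be a
PL function with compact support $P$, and let $S$ be the oriented $d$-cycle obtained by gluing $P$ to
the graph of $f|P$ along $\partial P$.

Divide $S$ into convex cells, each lying in $P$ or in a linear piece of the graph. A {\em simplicial
representation} of $f$ is a degree 1 triangulation $z$ of $S$ together with a chain $c$ such that
$\partial c=z[S]$. Any further vertices of $c$ are placed in $\R^{d+1}$, and each of its simplices
$\Delta_i$ must be nondegenerate or flat. Then $f=\sum\pm\tau(\Delta_i)$, where flat simplices
contribute nothing. Let $s(f)$ be the least value of $\|c\|$, and let $\SV(f)$ be the infimum of
$\SV(S)$, in both cases over all choices, including that of the cells. Let $r(f)$ be the least number
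of terms in {\em any} identity $f=\sum\pm\tau(\Delta_i)$.

Let $v_k$ be the volume of the regular ideal simplex in $\HH^k$. For $k\ge2$ this is the largest
volume of a geodesic $k$-simplex, and $v_k\le\pi/(k-1)!$; see \cite{HM}. Let $V(f)$ be the supremum
of the algebraic volumes enclosed by maps $S\to\HH^{d+1}$ that are totally geodesic on facets.
Theorem~3.1 of \cite{Calegari} says that if $f$ is linear on the simplices of a triangulation of
$P$ with $n$ simplices, then
\begin{equation}\label{calegari_bound}
V(f)/v_{d+1}\le s(f)\le2n.
\end{equation}
Conjecture~3.2 of \cite{Calegari} is that every identity $f=\sum\pm\tau(\Delta_i)$ comes from a
simplicial representation, so that the lower bound would also hold for $r(f)$.

With spherical volume in place of hyperbolic volume, there are matching bounds on both sides.

\begin{corollary}
Every compactly supported PL function $f:\R^d\to\R$ satisfies
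$$\frac1{d+2}\cdot\frac{\SV(f)}{\omega_d}\ \le\ s(f)\ \le\ (2\pi)^{d/2}\,\frac{\SV(f)}{\omega_d}.$$
\end{corollary}
\begin{proof}
If $\partial c=z[S]$ then $(d+2)\|c\|\ge\|z[S]\|\ge t(S)$. Conversely, the cone on $z[S]$ from a
generic point of $\R^{d+1}$ is a simplicial representation with $\|z[S]\|$ simplices. Now apply
Theorem~\ref{volume_theorem}.
\end{proof}

We next show that hyperbolic volume itself gives the right answer in the basic examples. We use only
projective models of hyperbolic space, i.e.\/ solid ellipsoids or paraboloids $\Omega$, in which
geodesics are straight. In the unit ball (the Klein model) hyperbolic volume is at least Euclidean
volume. If $f\ge0$, and the region $U_f=\{(x,y):x\in P,\ 0\le y\le f(x)\}$ lies in $\Omega$, then
$V(f)$ is at least the hyperbolic volume of $U_f$. One can also see directly that this volume is at
most $v_{d+1}s(f)$: move the further vertices of $c$ into $\Omega$, and its simplices will cover $U_f$.

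The {\em hat function} is the nodal basis function of the standard mesh on $\R^d$:
$$h(x)=\max\Big(0,\ 1+\min_{0\le i\le d}x_i-\max_{0\le i\le d}x_i\Big),\qquad\text{where }x_0:=0.$$
It is the simplest box spline: $h(x)$ is the length of the vertical segment over $x$ in the parallelepiped
$$Q=\{(x,y):0\le w_i\le1\text{ for }0\le i\le d\},\qquad\text{where }w_i:=x_i+y.$$

\begin{theorem}\label{sharp_theorem}
Let $d\ge2$.
\begin{enumerate}
\item Every $d$-dimensional product of simplices $F$ has an affine image inscribed in the Klein model
whose hyperbolic volume $V$ satisfies
$$\frac{\sqrt{M(F)}}{\pi d}\ \le\ \frac V{v_d}\ \le\ t(F)\ \le\ \pi^d\sqrt{M(F)}.$$
\item The hat function satisfies
$$\frac{\sqrt{d!}}\pi\ \le\ \frac{V(h)}{v_{d+1}}\ \le\ s(h)\ \le\ 2(d+1)\pi^{d-1}\sqrt{d!}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Since $e\le(1+1/k)^{k+1}\le4$ for $k\ge1$, induction gives
\begin{equation}\label{factorial}
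e^kk!\le(k+1)^{k+1}\le4^kk!.
\end{equation}

(1) The last inequality follows from Theorem~\ref{product_theorem}, and the middle one holds because the
simplices of a degree 1 triangulation cover $F$. For the first, make the $i$th factor a regular
simplex of circumradius $\sqrt{d_i/d}$. The orthogonal product is inscribed in the unit sphere, and
its Euclidean volume is
$$d^{-d/2}\prod_i\frac{(d_i+1)^{(d_i+1)/2}}{d_i!}\ \ge\ \frac{(e/d)^{d/2}}{\prod_i\sqrt{d_i!}}
\ \ge\ \frac{\sqrt{M(F)}}{d!},$$
by \eqref{factorial} and $d!\ge(d/e)^d$. Now use $v_d\le\pi/(d-1)!$.

(2) The support $P$ of $h$ has $d(d+1)$ facets, lying in the hyperplanes $x_i-x_j=1$. Each is a
parallelepiped, and $h$ is linear on the cone from the origin over each. Triangulate $\partial P$ by
Theorem~\ref{product_theorem} and cone to the origin. This triangulates $P$ with at most
$$d(d+1)\,\pi^{d-1}\sqrt{(d-1)!/d}=(d+1)\pi^{d-1}\sqrt{d!}$$
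simplices, and \eqref{calegari_bound} gives the last two inequalities.

The region $U_h$ is a pyramid over $P$. Moreover $P$ is affinely equivalent to the orthogonal
projection of a unit $(d+1)$-cube along its diagonal, which has volume $\sqrt{d+1}$ and lies in a
ball of radius $\sqrt{d+1}/2$. Rescale this ball to be the equatorial disk of the Klein model, and
put the apex at the north pole. The resulting pyramid has Euclidean volume $2^d(d+1)^{-(d+1)/2}$, and
shrinking it slightly moves it into the open ball. So by \eqref{factorial} we have
$V(h)\ge1/\sqrt{d!}$, and the first inequality follows from $v_{d+1}\le\pi/d!$.
\end{proof}

For arbitrary identities the situation is very different.

\begin{theorem}\label{counterexample_theorem}
For every $d\ge2$ the inequality $r(f)\ge V(f)/v_{d+1}$ fails for some $f$, and so Conjecture~3.2 of
\cite{Calegari} is false. More precisely:
\begin{enumerate}
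\item The hat function has $r(h)<2^{d+1}$.
\item There are constants $\alpha,\beta>0$, depending only on $d$, and for all large $k$ a PL
function $f_k$ whose support is a cube, with $r(f_k)\le dk+\beta$ and $V(f_k)\ge\alpha k^d$.
\item The exponent in (2) is optimal: $s(f)\le\gamma\,r(f)^d$ for all $f$, where $\gamma$ depends only
on $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) For $a\in\{0,1\}^{d+1}$ let $\Delta_a$ be the set where $w_i\ge a_i$ for all $i$ and
$\sum w_i\le d+1$. Inclusion--exclusion gives $1_Q=\sum_a(-1)^{|a|}1_{\Delta_a}$ almost everywhere,
where $|a|=\sum a_i$; this is the simplest case of Lawrence's signed decomposition \cite{Lawrence}.
One of the $\Delta_a$ is a point, and the others are nondegenerate simplices. Integrating in $y$
writes $h$ as a signed sum of $2^{d+1}-1$ simplex functions, almost everywhere and hence everywhere.

(2) We superpose $dk$ creases so as to follow a paraboloid to within $O(k^{-2})$. Near a generic
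point of a crease in the interior of its support, a simplex function is an affine function minus the
absolute value of a nonconstant one. Affine changes of variable and positive scalings preserve the
class of simplex functions. So for $1\le i\le d$ there is a simplex function $\tau_i$ that equals
$l_i(x)-|x_i|$ on $[-2,2]^d$, with $l_i$ affine. Let $m_1,\dots,m_k$ be the midpoints of $k$ equal
subintervals of $[-1,1]$, and put
$$g_k(x)=\frac1k\sum_{i=1}^d\sum_{j=1}^k\tau_i(x-m_je_i),\qquad
q(x)=\sum_{i=1}^d\Big(l_i(x)-\frac{1+x_i^2}2\Big).$$
For $|x_i|\le1$ the mean of $|x_i-m|$ over $m\in[-1,1]$ is $(1+x_i^2)/2$. The midpoint rule computes
this mean exactly except on one subinterval, which contributes an error of at most $1/(2k^2)$. Since
also $\sum m_j=0$, we have $|g_k-q|\le d/(2k^2)$ on $[-1,1]^d$.

Choose $R>1$ and $L>0$, independent of $k$, so that $g_k$ is supported in $[-R,R]^d$, and $g_k-q$ is
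$L$-Lipschitz on this cube for the norm $\|\cdot\|_\infty$. Define
\begin{align*}
f_k(x)&=g_k(x)+L\max\big(0,\min(R-1,\,R-\|x\|_\infty)\big),\\
q_k(x)&=q(x)+L(R-1)+d/k^2.
\end{align*}
Then $f_k\ge0$ has support $[-R,R]^d$. The second summand of $f_k$ does not depend on $k$, and is a
finite signed sum of simplex functions by \eqref{calegari_bound}. So $r(f_k)\le dk+\beta$.

On $[-1,1]^d$ we have $0<q_k-f_k<2d/k^2$. When $1\le\|x\|_\infty\le R$, comparison with the nearest
point of $[-1,1]^d$ gives $g_k-q\le d/(2k^2)+L(\|x\|_\infty-1)$, so again $f_k<q_k$. Hence $U_{f_k}$
lies in the solid paraboloid $\Omega=\{y<q_k(x)\}$. The map $(x,y)\mapsto(x,\sqrt{2(q_k(x)-y)})$
identifies $\Omega$ with the upper half-space model, taking hyperplanes to hemispheres or vertical
planes. So the hyperbolic volume form on $\Omega$ is
$$\big(2(q_k(x)-y)\big)^{-(d+2)/2}\,dx\,dy.$$
For large $k$ the region $U_{f_k}$ contains the set where $x\in[-1,1]^d$ and
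$f_k(x)-k^{-2}\le y\le f_k(x)$. This set has Euclidean volume $2^dk^{-2}$, and on it the density is
at least $(4d+2)^{-(d+2)/2}k^{d+2}$. Thus $V(f_k)\ge\alpha k^d$.

(3) The creases of a simplex function lie in at most $\binom{d+2}2$ hyperplanes. So $f$ is linear on
the cells of an arrangement of at most $\binom{d+2}2r(f)$ hyperplanes, and vanishes on the unbounded
cells. For fixed $d$, the barycentric subdivision of the bounded cells has $O(r(f)^d)$ simplices. Now
apply \eqref{calegari_bound}.
\end{proof}

\begin{remark}
The formula for $h$ is a ReLU network with $O(d)$ neurons. So for this one function, the size of a
general network is $O(d)$, the number of simplex functions is less than $2^{d+1}$, and the size of
the smallest simplicial representation is $e^{O(d)}\sqrt{d!}$. It is the last of these that volume
measures.
\end{remark}

The triangulations in Corollary~\ref{simple_corollary} may fold, and we have removed the folds only
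for complexes of products of simplices. We expect that they can always be removed.

\begin{conjecture}
There is an absolute constant $C$ such that every simple $d$-polytope with $n$ vertices has an
embedded triangulation, possibly with new vertices, into at most $n\,C^d\sqrt{d!}$ simplices.
\end{conjecture}

\end{document}
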